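# Learning embeddings of optimal σ-distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding used in machine learning is computed from a sample but has to preserve distances between new points. We ask when a sample determines an embedding of the whole data space whose σ-distortion is nearly the best possible in a prescribed dimension. We first construct a learner that is consistent for every distribution on every complete separable metric space. We then characterize the spaces on which the required sample size can be bounded independently of the distribution: they are the spaces with finite *splitting number*, a parameter that involves only one distance scale at a time. On such a space, a sample of size proportional to this number suffices to compete with all measurable embeddings. At any fixed small accuracy, we determine the sample complexity of the classical spaces up to constant factors. In particular, it is independent of the ambient dimension for Euclidean data, and the space $\ell_p$ with $1\le p<\infty$ is learnable exactly when $p\ge2$.

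## 1 Introduction

Vankadara and von Luxburg (2018) argued that the classical theory of metric embeddings does not answer the question that arises in machine learning. There, the data are a sample from an underlying space, the target dimension is fixed, and one wants consistency as the sample grows. They proposed the σ-distortion as a measure suited to this setting, and showed that every finite metric space has an embedding of constant σ-distortion. This is a statement about the points at hand. It leaves open whether a good embedding of the underlying space can be learned from them.

Later work on σ-distortion has also concerned finite point sets (Bartal, Fandina, and Neiman, 2019; Bartal, Fandina, and Larsen, 2022), as has the work on the equivalent Kamada–Kawai objective (Demaine et al., 2021; Bakshi et al., 2025). Limit theorems are available for classical scaling (Lim and Mémoli, 2022; Kroshnin, Stepanov, and Trevisan, 2022) and for raw stress on compact spaces (Trosset and Priebe, 2024). These criteria measure additive errors. The σ-distortion divides by the original distance, so it can be dominated by close pairs that never occur in the sample. We are not aware of an earlier out-of-sample guarantee for it relative to the best embedding.

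In this paper we solve the learning problem, with no assumption on the distribution or on the smoothness of its best embedding. Consistency turns out to be possible in every space. Uniform rates are not, and we identify the spaces that have them. On any space, the ability to beat the constant map by a fixed margin already implies the ability to approach the optimum in every target dimension. The following table gives the sample complexity at a fixed small accuracy. Each entry is both an upper and a lower bound, and holds for every target dimension (see Section 3 for definitions).

| Data space | Sample complexity |
|:---|:---:|
| Euclidean or Hilbert space | $\Theta(1)$ |
| $\ell_p^N$, $1\le p\le2$ | $\Theta(N^{2/p-1})$ |
| $\ell_p^N$, $2\le p\le\infty$ | $\Theta(\min\{p,\log N\}^2)$ |
| Normed spaces of dimension $N$, worst case | $\Theta(N)$ |
| Spaces with doubling constant at most $\Lambda$, worst case | $\Theta(\log^2\Lambda)$ |
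| Spaces with at most $N$ points, worst case | $\Theta(\log^2N)$ |

## 2 Existing measures of distortion

Let $(X,d)$ be a complete separable metric space and $P$ a Borel probability distribution on $X$. An embedding is a measurable map $f:X\to\mathbb R^k$, not necessarily injective. For $x\ne y$, put
$$\rho_f(x,y)=\frac{|f(x)-f(y)|}{d(x,y)} .$$
We write $\iint$ for integration with respect to $P\times P$ over the pairs $x\neq y$. Let $\pi=\iint1$, and let $\Pi$ be $P\times P$ conditioned on $x\ne y$.

**σ-distortion:** $\ \Phi_\sigma(f):=\mathbb E_\Pi\big(\rho_f/\mathbb E_\Pi\rho_f-1\big)^2$, with value $\infty$ if $\mathbb E_\Pi\rho_f\in\{0,\infty\}$.

**Risk:** $\ R(f):=\iint(\rho_f-1)^2$.

For a uniform distribution on a finite set, the first is the measure of Vankadara and von Luxburg (2018), and the second is the normalized energy of Kamada and Kawai (1989). They differ only in whether the unit of length is chosen in hindsight, since
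$$\min_{a\ge0}R(af)=\pi\,\frac{\Phi_\sigma(f)}{1+\Phi_\sigma(f)}. \tag{1}$$
We denote their infima over all embeddings into $\mathbb R^k$ by $\Phi_k^*$ and $R_k^*$. The constant map has risk $\pi\le1$.

## 3 Learnability of embeddings

### 3.1 Definitions

A **learner** knows $(X,d)$ but not $P$. It receives $n\ge1$ independent points from $P$, may use randomness, and returns an embedding $\hat f$ of all of $X$.

The **sample complexity** $n_X(k,\epsilon)$ is the least $n$ for which some learner satisfies
$$\mathbb E R(\hat f)\le R_k^*+\epsilon\qquad\text{for every }P .$$
We call $X$ **learnable** if this number is finite for all $k$ and $\epsilon>0$.

Such a guarantee carries over to the σ-distortion. If $\pi\ge1/2$, then $\Phi_k^*$ is bounded by an absolute constant (Lemma B). For small $\epsilon$, equation (1) and Markov's inequality then show that $n_X(k,\epsilon^2)$ points give $\Phi_\sigma(\hat f)\le\Phi_k^*+O(\epsilon)$ with probability at least $1-\epsilon$.

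### 3.2 Theoretical results: consistency always holds, uniform rates can fail

The proofs of all theorems are in the supplement.

**Theorem 1 (Universal consistency).** *For every $X$ and $k$ there are learners $\hat f_n$ such that $\mathbb ER(\hat f_n)\to R_k^*$ for every $P$. Consequently, $\Phi_\sigma(\hat f_n)\to\Phi_k^*$ in probability whenever $P$ is not a point mass.*

Every distribution with $\pi\ge1/2$ has an embedding of bounded σ-distortion. However, no fixed sample size suffices to find one in all spaces, whatever the target dimension.

**Theorem 2 (General metric spaces: bounded σ-distortion is not learnable).** *Fix a family of 3-regular expanders. For every $B$ there is $c>0$ with the following property. If $X$ is an $N$-vertex member of the family with its graph metric, then for every $k$ and every learner with $n\le c\log^2N$ there is a distribution with $\pi\ge1/2$ for which $\Pr(\Phi_\sigma(\hat f)\ge B)\ge1/2$.*

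### 3.3 A parameter that characterizes learnability

On an expander, a function that separates typical points has to stretch unseen close pairs. Our parameter measures how much stretching is needed.

**Splitting number:** A $(\gamma,m)$-*splitter* is a randomized rule that receives a scale $\varrho>0$ and $m$ independent points from an unknown distribution $Q$, and returns a function $\xi:X\to[0,1]$. It must satisfy two conditions, in which the expectations include the sample.

- **(S1)** For every $Q$ and all $u,v\in X$, we have $\mathbb E|\xi(u)-\xi(v)|^2\le m\,d(u,v)^2/\varrho^2$.
- **(S2)** If $Q$ is concentrated on a set of diameter at most $100\varrho$ and $Q\times Q\{d<\varrho\}\le\gamma$, then $\mathbb E|\xi(x)-\xi(y)|\ge\gamma$ for fresh independent $x,y\sim Q$.

For $0<\gamma<1$, let $s_\gamma(X)$ be the least $m\ge1$ for which such a splitter exists, and $\infty$ if there is none. The notion is related to threshold embeddings (Ding, Lee, and Peres, 2013), which use no data, and to data-dependent hashing (Andoni et al., 2018), which knows the entire data set.

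**Theorem 3 (Characterization of learnable spaces).**

*(a) For all $X$, $k$, $\epsilon$ and $\gamma$, we have $n_X(k,\epsilon)\le C(\epsilon,\gamma)\,s_\gamma(X)$.*

*(b) Suppose that a learner with $n$ points, in any target dimension, satisfies $\mathbb ER(\hat f)\le1-\beta$ for all $P$, where $\beta>0$. Then $s_\gamma(X)\le4n^2$ for $\gamma=\beta^3/1024$.*

*(c) There are absolute constants $\epsilon_0,\gamma_0>0$ such that, for all $X$, $k$ and $\epsilon\le\epsilon_0$,*
$$\tfrac12\sqrt{s_{\gamma_0}(X)}\ \le\ n_X(k,\epsilon)\ \le\ C(\epsilon)\,s_{\gamma_0}(X).$$
*In particular, $X$ is learnable if and only if $s_{\gamma_0}(X)<\infty$.*

The main ingredient is a regularity theorem (Lemma C). On every metric probability space, some nearly optimal embedding has distance ratios with a bounded moment of any prescribed order, and the bound does not depend on the space. The learner imitates such an embedding on a random partition. It builds the cells from the sample where the sample is dense, and from the splitter elsewhere. The splitter has squared stretch of order $m$, but the close pairs on which it is used have mass at most $1/n$. This is why the upper bound is linear in $m$.

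**Theorem 4 (Classical spaces: sharp sample complexity).** *For $\epsilon\le\epsilon_0$ and $N,\Lambda\ge2$, the entries of the table in Section 1 give the order of $n_X(k,\epsilon)$, with constants that depend only on $\epsilon$. The infinite-dimensional space $\ell_p$ has sample complexity $\Theta(p^2)$ for $2\le p<\infty$, and is not learnable for $1\le p<2$.*

## 4 Discussion

The existence of a good embedding and the possibility of learning one are different questions. Bounded σ-distortion requires no geometric assumption, while learning it at a uniform rate does. Low intrinsic dimension is sufficient for learning but not necessary, as Hilbert space shows.

Our results are statistical. The learner is not computationally efficient, and the constant $C(\epsilon)$ in our proof is very large. The best dependence on $\epsilon$ remains open. We also do not know whether the square root in Theorem 3(c) can be removed in general, although the linear upper bound is attained in every row of the table. Finally, the lower bounds in Theorems 3 and 4 concern the expected risk. Only Theorem 2 gives a lower bound in probability.

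---

# Supplement to "Learning embeddings of optimal σ-distortion"

We write $\Delta f=f(x)-f(y)$. Single integrals are with respect to $P$. The constants in $\lesssim$ and $O(\cdot)$ may depend on $k$ in Section B. Elsewhere they are absolute, apart from the choice of an expander family. We repeatedly use McShane's theorem in each coordinate: a $K$-Lipschitz map from a subset of $X$ to $\mathbb R^k$ has a $\sqrt kK$-Lipschitz extension to $X$.

## A Tools

### A.1 Relative distances

Let $r:X\to[0,\infty)$ be 1-Lipschitz with finitely many zeros. Put
$$t(x,y)=d(x,y)+r(x)+r(y),\qquad D=d/t,\qquad d_\theta=\max\{d,\theta t\}\quad(0<\theta\le\tfrac14),$$
with $D(x,x)=0$. Then $D\le1$ is a metric. Indeed, if $a=d(x,y)+d(y,z)$, then $D(x,z)\le a/(a+r(x)+r(z))$, and this denominator is at least $t(x,y)$ and at least $t(y,z)$. The function $d_\theta$ is 1-Lipschitz in each variable.

A pair is **near** if $D<1/4$, and **far** otherwise. A near pair satisfies
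$$d(x,y)\le r(x),\qquad r(y)\le2r(x),\qquad t(x,y)\le4r(x), \tag{2}$$
and the first inequality is strict if $x\ne y$. If $S$ consists of $n_0$ independent points from $P$, exchangeability gives
$$\mathbb E\,P\times P\{d(x,y)<d(x,S)\}\le1/n_0. \tag{3}$$

### A.2 Soft partitions

A **soft partition** is a countable partition of $X$ together with a function $\psi:X\to[0,1]$. Its **stretch** $\Gamma(x,y)$ is $|\psi(x)-\psi(y)|/D(x,y)$ for distinct points in one cell, and $(\psi(x)+\psi(y))/D(x,y)$ for points in different cells. Thus $\Gamma\le2/D$. If $\alpha:X\to\mathbb R^k$ is constant on cells, then
$$|\Delta(\psi\alpha)|\le\max\{|\alpha(x)|,|\alpha(y)|\}\,\Gamma D,\qquad \rho_{r\psi\alpha}\le(1+\Gamma)\sup|\alpha|. \tag{4}$$
The second inequality uses $r(x)D(x,y)\le d(x,y)$.

The next lemma uses the partition of Calinescu, Karloff, and Rabani (2004) and the counting argument of Fakcharoenphol, Rao, and Talwar (2004). Letting the stretch grow on rare pairs is the idea behind scaling distortion (Abraham, Bartal, and Neiman, 2011).

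**Lemma A.** *Let $p\ge1$, $\lambda,\eta\in(0,1)$ and $1\le n\le\infty$. From $n$ sample points one can construct a random soft partition into at most $n$ cells of $D$-diameter at most $4\lambda$ and one further cell $Z$, such that*
$$\Pr(\psi(x)<1)\le\eta,\qquad \mathbb E\iint\Gamma^p\le\Big(\frac{4(p+1)}{\eta\lambda}\Big)^p,\qquad \Pr(x\in Z)\le(1-\mu(x))^n,$$
*where $\mu(x)=P\{D(x,\cdot)\le\lambda\}$ is positive almost everywhere.*

*Proof.* Let $z_1,z_2,\dots$ be the sample and let $\lambda'$ be uniform in $[\lambda,2\lambda]$. Let $i(x)$ be the first $i$ with $D(x,z_i)\le\lambda'$. If there is none, put $i(x)=n+1$ and $x\in Z$. The cells are the level sets of $i$. Define
$$\omega_j=\frac{\eta\lambda\,j^{-1/p}}{2(p+1)},\qquad \psi(x)=\min\Big\{1,\ \inf_{j\le\min\{i(x),n\}}\frac{|D(x,z_j)-\lambda'|}{\omega_j}\Big\}.$$
The bound for $Z$ is immediate. We have $\mu>0$ at every atom and at every point of the support of $P$ with $r>0$, hence almost everywhere.

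Call $j$ a record if $D(x,z_j)$ is strictly smaller than all earlier values. This has probability at most $1/j$. If $\psi(x)<1$, then $|D(x,z_j)-\lambda'|<\omega_j$ for some $j\le i(x)$. If $j=i(x)$, then $j$ is a record. If $j<i(x)$, then the last record up to time $j$ satisfies the same inequality, because $\omega_j$ decreases. Hence $\Pr(\psi(x)<1)\le\sum_j2\omega_j/(j\lambda)\le\eta$.

On cell $i$ the function $\psi$ is $1/\omega_i$-Lipschitz for $D$. If $i=i(x)<i(y)$, then $\lambda'$ lies between $D(x,z_i)$ and $D(y,z_i)$, so $\psi(x)+\psi(y)\le D(x,y)/\omega_i$. In all cases $\Gamma(x,y)\le1/\omega_{i(x)}$. Since $\mathbb E\,i(x)\le1/\mu(x)$, the pairs with $D\le\lambda$ contribute at most $\omega_1^{-p}$ to $\mathbb E\iint\Gamma^p$. The other pairs contribute at most $(2/\lambda)^p$. $\square$

For finite spaces, bounds of the following kind are known from Abraham, Bartal, and Neiman (2011) and Bartal, Fandina, and Neiman (2019).

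**Lemma B.** *There is an absolute $c_0\in(0,1/2]$ such that $R_k^*\le\pi-c_0$ whenever $\pi\ge1/2$. In that case $\Phi_k^*\le1/c_0$. For every $P$, we have $R_k^*\le1-c_0$.*

*Proof.* Draw $s\sim P$, let $r=d(\cdot,s)$, and apply Lemma A with $p=2$, $\lambda=1/20$, $\eta=1/4$, $n=\infty$. Give the cells independent random signs $\alpha$, and put $f=r\psi\alpha$. By (4), $\mathbb E\iint\rho_f^2\lesssim1$. Almost every far pair satisfies $|\Delta f|=r(x)+r(y)\ge d(x,y)$ with probability at least $1/4$.

By (2), a near pair $x\ne y$ is the strictly shortest side of the triangle $x,y,s$. Unless all three points coincide, at least two sides are nonzero and not strictly shortest. The expected mass of far pairs is therefore at least $2\pi/3\ge1/3$, and $\mathbb E\iint\rho_f\ge1/12$. A small absolute $a>0$ now gives $\mathbb ER(af)\le\pi-c_0$. The other claims follow from (1) and $R_k^*\le\pi$. $\square$

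### A.3 Random features

Let $\varphi$ take values in a separable Hilbert space. Let $G$ be a standard Gaussian (isonormal) process on that space, and let $V$ be uniform in $[0,2\pi]$, where $\pi$ here is the circle constant. The **random feature** of $\varphi$ is $\xi=\frac12(1+\cos(G(\varphi)+V))$, as in Rahimi and Recht (2007). It satisfies
$$\mathbb E|\Delta\xi|\ \ge\ \mathbb E|\Delta\xi|^2=\tfrac14\big(1-e^{-|\Delta\varphi|^2/2}\big),\qquad \mathbb E|\Delta\xi|^2\le\tfrac18|\Delta\varphi|^2 . \tag{5}$$

## B Proofs of Theorems 1 and 3

### B.1 Regular embeddings are nearly optimal

**Lemma C.** *For all $k$, $p\ge4$ and $\epsilon\in(0,1)$ there is $L=L(k,p,\epsilon)$ such that every $(X,d,P)$ has an embedding $f$ into $\mathbb R^k$ with $R(f)\le R_k^*+\epsilon$ and $\iint\rho_f^p\le L$.*

*Proof.* It suffices to obtain excess risk $O(\sqrt\epsilon)$. We split a nearly optimal map into a local average and a remainder, and then replace the remainder by a regular function.

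**Step 1: a bound on oscillations.** Take $f$ with $R(f)\le R_k^*+\epsilon$ and scale it optimally, so that $R(f)\le1$ and $\iint\rho_f^2\le1$. Draw $n_0=\lceil1/\epsilon\rceil$ points from $P$. By (3) and Markov's inequality, some outcome $S$ satisfies
$$P\times P\{d(x,y)<d(x,S)\}\le4\epsilon,\qquad \operatorname{Lip}(f|_S)\le2n_0,\qquad \int\max_{s\in S\setminus\{x\}}\rho_f(x,s)^2\le4n_0 .$$
Fix $r=\max\{d(\cdot,S),r_0\}$, where $r_0>0$ satisfies $P\times P\{0<d<r_0\}\le\epsilon$. By (2), $\iint_{\rm near}1\le5\epsilon$.

Let $f_S$ be a $2\sqrt kn_0$-Lipschitz extension of $f|_S$, and put $a=|f-f_S|/r$. Comparing $x$ with its nearest point in $S$ bounds $\int a^2$ in terms of $k$ and $\epsilon$. We have $\sum_{i\ge0}4^iP(a>2^i)\le2\int a^2$. Hence there is $K\in[2\sqrt kn_0,M_0]$ with $K^2P(a>K)\le\epsilon^2$, where $M_0$ depends only on $k$ and $\epsilon$.

Project each $f(x)$ onto the ball with center $f_S(x)$ and radius $Kr(x)$. This affects pairs of mass at most $2\epsilon^2/K^2$, and increases both $\rho_f$ and $|\rho_f-1|$ by at most $3K$. Thus $\sqrt R$ increases by at most $5\epsilon$. Writing
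$$\mathcal F(M)=\{f:\ |\Delta f|\le Mt\ \text{ for all pairs}\},$$
we conclude that $\mathcal F(M_0)$ contains a map of risk at most $R_k^*+O(\epsilon)$.

**Step 2: choice of a scale.** For $\theta\le1/4$, define
$$w_\theta=d_\theta^{-2}-d_{1/4}^{-2},\qquad W_\theta(x)=r(x)^{-2}+\int w_\theta(x,y)\,dP(y),$$
$$F_\theta(f)=\iint\Big(\frac{|\Delta f|^2}{d_\theta^2}-\frac{2|\Delta f|}{d_{1/4}}+1\Big)=\iint w_\theta|\Delta f|^2+\iint\Big(\frac{|\Delta f|}{d_{1/4}}-1\Big)^2 .$$
The kernel $w_\theta$ is nonnegative, vanishes on far pairs, and increases as $\theta$ decreases. Also $\int d_\theta(x,y)^{-2}dP(y)\le16W_\theta(x)$. The definitions and the triangle inequality in $L^2$ give
$$F_\theta(f)-2\iint_{\rm near}\rho_f\ \le\ R(f)\ \le\ F_\theta(f)+\iint_{D<\theta}\rho_f^2, \tag{6}$$
$$\Big(\sqrt{F_\theta(f)}-\sqrt{F_\theta(f')}\Big)^2\le64\int W_\theta|f-f'|^2 . \tag{7}$$

Suppose that $D(x,x')<\theta$. By (2), $d(x,x')\le4\theta^{-1}D(x,x')\,d_\theta(x,y)$ for every $y$, and likewise with $x$ and $x'$ exchanged. Consequently,
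$$|w_\theta(x,y)-w_\theta(x',y)|\lesssim d(x,x')\,d_\theta(x,y)^{-3}. \tag{8}$$
Moreover, replacing $x$ by $x'$ changes each of $r(x)$, $d_\theta(x,y)$, $d_{1/4}(x,y)$ and $W_\theta(x)$ by a factor of at most $1+O(D(x,x')/\theta)$. We call this property *stability*.

Put $M_l=(5k)^lM_0$ for $0\le l\le\lceil1/\epsilon\rceil$, and let $M$ be the largest of these numbers. Set
$$B=M^2/\epsilon,\qquad \tau=\frac{\epsilon}{BM^2},\qquad v_\theta(l)=\inf_{\mathcal F(M_l)}F_\theta\in[0,1],\qquad U_\theta=\min\{r^2W_\theta,4B\}.$$
Fix a sequence $\theta_1>\theta_2>\cdots$ in which each term is sufficiently small in terms of its predecessor and of $k,p,\epsilon$. The quantity $\sum_lv_\theta(l)+\int U_\theta$ is nondecreasing along the sequence and is bounded in terms of $k,\epsilon$. Hence it increases by at most $\tau$ over some three consecutive terms $\theta_->\theta>\theta_+$, whose indices are bounded in terms of $k,\epsilon$. From now on we drop the subscript $\theta$ from $w,W,U,F,v$ and abbreviate the subscripts $\theta_\pm$ to $\pm$.

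Choose $l$ with $v(l)-v(l+1)\le\epsilon$, and a new map $f\in\mathcal F(M_l)$ with $F(f)\le v(l)+\tau$. Step 1, inequality (6) and the choice of scales give
$$F(f)\le R_k^*+O(\sqrt\epsilon),\qquad \iint(w-w_-)|\Delta f|^2\le2\tau,\qquad \int(U_+-U_-)\le\tau . \tag{9}$$

**Step 3: local averaging.** Define $f_0(x)=\inf_y\{f(y)+M_l(d(x,y)+r(y))\}$ in each coordinate. This map is $\sqrt kM_l$-Lipschitz, and $|f-f_0|\le\sqrt kM_lr$. Put
$$g(x)=\frac1{W(x)}\Big(\frac{f_0(x)}{r(x)^2}+\int w(x,y)f(y)\,dP(y)\Big),\qquad h=f-g .$$
By (2), $|h|\le4kM_lr$.

We first show that $h$ is negligible on $T=\{r^2W\ge B\}$. Let $b=h\mathbf 1_T$ and $I=\int W|b|^2<\infty$. We have
$$\int w(x,y)(f(x)-f(y))\,dP(y)=W(x)h(x)+O(M/r(x)),\qquad \iint w|\Delta b|^2\le4I .$$
Replacing $f$ by $f-b/2$ therefore increases $\iint w|\Delta f|^2$ by at most $-2I+I+O(M\int|b|/r)$. The other part of $F$ changes by $O(M\int|b|/r)$. Furthermore, $M\int|b|/r\le M\sqrt{I/B}=\sqrt{\epsilon I}$. Since $f-b/2\in\mathcal F(M_{l+1})$, the total decrease of $F$ is at most $\epsilon+\tau$. It follows that
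$$I=\int_TW|h|^2\lesssim\epsilon . \tag{10}$$

Next we bound the stretch of $g$. The definition of $g$ gives
$$W(x')(g(x')-g(x))=\frac{f_0(x')-g(x)}{r(x')^2}-\frac{f_0(x)-g(x)}{r(x)^2}+\int\big(w(x',y)-w(x,y)\big)(f(y)-g(x))\,dP(y).$$
For $0<D(x,x')<\theta$, stability and (8) yield
$$\rho_g(x,x')\lesssim\frac1{W(x)}\Big(\frac M{r(x)^2}+\int\frac{|f(y)-g(x)|}{d_\theta(x,y)^3}\,dP(y)\Big). \tag{11}$$
Since $|f(y)-g(x)|\lesssim Mt\le Md_\theta/\theta$, we get $\rho_g\lesssim M/\theta$. The same bound holds for pairs with $D\ge\theta$, because $|\Delta g|\lesssim Mt$.

We also have $P\{D(x,\cdot)<\theta\}\lesssim\theta^2r(x)^2W(x)$. Squaring (11), applying Cauchy–Schwarz and using $r^2W\ge1$, we obtain
$$\iint_{D<\theta}\rho_g^2\lesssim\theta^2M^2+\int_{X\times X}\frac{\theta^2r(x)^2}{d_\theta(x,y)^4}\,|f(y)-g(x)|^2\,dP(x)\,dP(y).$$
Where $D>\theta_-/2$, the last integrand is $O(M^2\theta^2/\theta_-^4)$. Elsewhere $\theta^2r^2d_\theta^{-4}\le d_\theta^{-2}\le\frac43(w-w_-)$. By (9), the right side is therefore at most a constant times
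$$M^2\theta^2/\theta_-^4+\tau+\int|h|^2(W-W_-).$$
On $T$ the last integral is at most $I$. Off $T$ its integrand is $O(M^2(U-U_-))$. Since $\theta$ is sufficiently small,
$$\iint_{D<\theta}\rho_g^2\lesssim\epsilon . \tag{12}$$

**Step 4: resampling the remainder.** Apply Lemma A with exponent $p$, with $n=\infty$, $\eta=\tau$ and $\lambda=c\epsilon\theta^3/M^2$ for a small constant $c$. We ignore $Z$ and all other cells of measure zero. Draw one representative from $P$ conditioned on each cell, independently. Write $x^*$ for the representative of the cell of $x$, and put $h^*(x)=h(x^*)$. Then $|h^*|\lesssim Mr$.

We compare the integrands of $F(g+h^*)$ and $F(f)$, leaving out their constant term $1$. Note that $g(x)+h^*(x)=f(x^*)+O(M\lambda r(x)/\theta)$. If $x$ and $y$ lie in different cells, stability shows that the first integrand at $(x,y)$ is within $O(M^2\lambda/\theta^3)$ of the second at $(x^*,y^*)$. The expectation of the latter is its average over the product of the two cells. If $x$ and $y$ lie in one cell, then $\Delta(g+h^*)=\Delta g$. The first integrand is then at most $O(M^2\lambda^2/\theta^4)$, and the second is at least $-(d_\theta/d_{1/4})^2=-16\theta^2$. Hence
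$$\mathbb EF(g+h^*)\le F(f)+O(\epsilon).$$

Now define
$$\chi=\min\{1,\,4-U_+/B\},\qquad f'=g+\chi\psi h^* .$$
We claim that $\mathbb E\int W|h^*|^2(1-\chi\psi)^2\lesssim\epsilon$. Where $r^2W\ge2B$, stability gives $x^*\in T$ and $W(x)\le2W(x^*)$, so these points contribute at most $2I$. Elsewhere $W|h^*|^2\lesssim BM^2$. There the event $\psi<1$ has probability at most $\tau$, and $\chi<1$ forces $U_+-U\ge B$, which happens on a set of measure at most $\tau/B$. The claim follows from (10) and the choice of $\tau$. By (7) and (9),
$$\mathbb EF(f')\le R_k^*+O(\sqrt\epsilon). \tag{13}$$

It remains to control the close pairs. Stability at scale $\theta_+$ gives $|\Delta\chi|\lesssim D/\theta_+$. Together with (4), this shows that
$$\rho_{\chi\psi h^*}\lesssim M\min\{1/D,\ \Gamma+1/\theta_+\}. \tag{14}$$
Consider the pairs with $D<\theta$ and $\Gamma\le1/\theta_+$. For them the square of (14) is $O\big(M^2r(x)^2(w_+-w_-)(x,y)\big)$. The left side of (14) vanishes unless $\chi(x)>0$ or $\chi(y)>0$. Where $\chi>0$, we have $r^2(W_+-W_-)=U_+-U_-$. By symmetry and (9), these pairs contribute $O(M^2\tau)$ to $\iint\rho_{\chi\psi h^*}^2$. The pairs with $\Gamma>1/\theta_+$ contribute $O(M^2\theta_+^{p-2}\iint\Gamma^p)$. This has expectation at most $\epsilon$ by Lemma A, since $\theta_+$ is sufficiently small in terms of $\theta$.

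Combining these bounds with (6), (12) and (13) gives $\mathbb ER(f')\le R_k^*+O(\sqrt\epsilon)$. By (14), Lemma A and $\rho_g\lesssim M/\theta$, the quantity $\mathbb E\iint\rho_{f'}^p$ is bounded in terms of $k,p,\epsilon$. As $R(f')-R_k^*\ge0$, Markov's inequality gives an outcome for which the excess risk and the moment are both at most three times these bounds. $\square$

### B.2 Amplifying a splitter

Fix a nonempty set $S$ of at most $n_0$ points, and let $r=d(\cdot,S)$. A **cut** consists of a random function $\xi:X\to[0,1]$ and a fresh uniform threshold $\zeta\in[0,1]$. It divides $X$ into $\{\xi\le\zeta\}$ and $\{\xi>\zeta\}$. Given $\xi$, it separates two points with probability $|\Delta\xi|$. A cut is **admissible** if $\mathbb E|\xi(u)-\xi(v)|^2\lesssim mD(u,v)^2$ for all $u,v$. This condition is automatic for far pairs.

**Lemma D.** *Suppose that $X$ has a $(\gamma,m)$-splitter, and let $\delta>0$. There is $K=K(\delta,n_0,\gamma)$ such that $Km$ sample points suffice to construct at most $K$ admissible cuts, for which the expected $P\times P$-mass of far pairs separated by no cut is at most $2\delta$.*

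*Proof.* We add cuts one at a time. In each round, draw $z\sim P$ and choose one of the following functions uniformly at random.

1. The function $D(\cdot,z)$.
2. The random feature of $\log r$, extended by $0$ on $S$.
3. If $r(z)>0$, let $Y$ consist of the points $x$ in the current cell of $z$ with $d(x,z)\le3r(z)$ and $r(x)\ge r(z)/2$. Draw $\lceil32n_0/\delta\rceil m$ points. Run the splitter, at scale $\varrho=0.06\,r(z)$, on the first $m$ that fall into $Y$. Multiply its output by a $1/(3r(z))$-Lipschitz cutoff that equals $1$ within distance $3r(z)$ of $z$ and $0$ beyond distance $6r(z)$. If $r(z)=0$ or too few points fall into $Y$, use the zero function.

The first choice is clearly admissible. The second is admissible by (5), because near pairs satisfy $|\Delta\log r|\le4D$. The third is admissible by (S1), because a near pair with a point in the support of the cutoff satisfies $d\le28\,r(z)D$.

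Suppose that the unseparated far pairs have mass at least $\delta$. Then some cell $C$ has $P(C)\ge\delta/2$, and $Q=P(\cdot\mid C)$ satisfies $Q\times Q(\text{far})\ge\delta/2$. We show that the next function satisfies $\mathbb E\int|\Delta\xi|\,d(Q\times Q)\ge c(\delta,n_0,\gamma)>0$. Put $\beta=\gamma/(8n_0)$.

*Case 1: some open $D$-ball of radius $0.06$ has $Q$-mass at least $\beta$.* With probability at least $\beta\delta/2$, the point $z$ lies in this ball, and then $D(\cdot,z)<0.12$ on the ball. Every far pair has a point in $\{D(\cdot,z)\ge1/8\}$, so this set has $Q$-mass at least $\delta/4$. The first choice gives the claim.

*Case 2: with $Q\times Q$-probability at least $1/4$, both points lie outside $S$ and $|\Delta\log r|\ge\frac12\log2$.* The second choice gives the claim by (5).

*Case 3: neither holds.* Then $Q(S)\le n_0\beta\le1/8$. With probability at least $1/2$, the values of $r$ at two points from $Q$ are thus positive and within a factor $\sqrt2$. Hence $Q(a\le r\le2a)\ge1/2$ for some $a>0$. For some $s\in S$, the set
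$$Y_0=\{x\in C:\ d(x,s)=r(x)\in[a,2a]\}$$
then has $Q$-mass at least $1/(2n_0)$.

Suppose that $z\in Y_0$, which has probability at least $\delta/(4n_0)$. Then $Y\supseteq Y_0$, and by Chebyshev's inequality enough points fall into $Y$ with probability at least $1/2$. Given this event, the selected points are independent with law $P(\cdot\mid Y)$. The set $Y$ has diameter at most $100\varrho$. Inside $Y$, the inequality $d<\varrho$ implies $D<0.06$, so it has conditional probability at most $2n_0\beta\le\gamma$. Thus (S2) applies, and the third choice gives the claim.

As long as the unseparated far pairs have mass at least $\delta$, each round therefore decreases $\sum_CP(C)^2\in[0,1]$ by at least some $c'(\delta,n_0,\gamma)>0$ in conditional expectation. Their mass never increases. After $\lceil1/(c'\delta)\rceil$ rounds, it is thus below $\delta$ with probability at least $1-\delta$. $\square$

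### B.3 Theorem 3(a)

Let $m=s_\gamma(X)<\infty$. We first obtain excess risk $O(\epsilon)$ with constants that depend on $k$. Let $f$ and $L$ be given by Lemma C with $p=32k+63$. Choose a large integer $M\ge(L+1)/\epsilon$, and put
$$\eta=M^{-3},\qquad \lambda=M^{-4k-3},\qquad n_0=M^{16k+30},\qquad J=\lambda^{-4}.$$
These numbers depend only on $k$ and $\epsilon$. The learner has four stages, each of which uses fresh sample points.

**Base maps.** Draw a set $S$ of $n_0$ points, and let $r=d(\cdot,S)$. Modulo constants, the maps $S\to\mathbb R^k$ with the Lipschitz norm form a normed space of dimension at most $kn_0$. Take a $1/M$-net of its ball of radius $M$, with at most $(3M^2)^{kn_0}$ elements. Let $\mathcal G$ consist of $\sqrt kM$-Lipschitz extensions of these elements. Let $\Sigma$ be a $1/M$-net of the ball of radius $3\sqrt kM$ in $\mathbb R^k$, with $|\Sigma|\lesssim M^{2k}$.

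For $g\in\mathcal G$ and $a,b\in\Sigma$, put
$$A^g_{ab}(x,y)=\Big(\frac{|g(x)+r(x)a-g(y)-r(y)b|}{d_{1/4}(x,y)}-1\Big)^2-1,$$
with value $0$ if $t(x,y)=0$. Then $A^g_{ab}(x,y)=A^g_{ba}(y,x)$ and
$$|A^g_{ab}|\lesssim M^2,\qquad |A^g_{ab}(x,y)-A^g_{ab}(x',y)|\lesssim M^2D(x,x'). \tag{15}$$
For a far pair $x,x'$, the second bound follows from the first. For a near pair, it follows from $d(x,x')\le4r(x)D(x,x')$, since both denominators are at least $r(x)/8$.

Let $F(u)=\iint(|\Delta u|/d_{1/4}-1)^2$. Every labelling $\alpha:X\to\Sigma$ satisfies
$$F(g+r\alpha)=\pi+\int_{X\times X}A^g_{\alpha(x)\alpha(y)}(x,y)\,dP(x)\,dP(y). \tag{16}$$

**Cuts.** Draw $y_1,\dots,y_J$. Using the bound in (15), rescale each function $A^g_{ab}(\cdot,y_j)$ affinely into $[0,1]$. Cut each of them so many times that, with probability at least $1-\eta$, every function has a threshold in every interval of length $\lambda$. Add the cuts of Lemma D with $\delta=\eta$. This gives at most $K_1=K_1(k,\epsilon,\gamma)$ admissible cuts $(\xi_i,\zeta_i)$. Equip their common refinement with
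$$\psi'=\min\Big\{1,\ \frac{2K_1}\eta\min_i|\xi_i-\zeta_i|\Big\}.$$
Then $\Pr(\psi'(x)<1)\le\eta$. The stretch satisfies $\Gamma'\le2K_1\max_i|\Delta\xi_i|/(\eta D)$. Hence, given $S$, we have $\mathbb E\,\Gamma'(x,y)^2\le K_2m$ for an integer $K_2=K_2(k,\epsilon,\gamma)$.

**Partition.** Apply Lemma A with exponent $4$, with $\lambda$ and $\eta$ as above, and with $n=M^3K_2m$. Subdivide only the cell $Z$ by the cuts, and multiply $\psi$ by $\psi'$ on $Z$. The resulting soft partition has a function $\bar\psi$ with $\Pr(\bar\psi(x)<1)\le2\eta$, and its stretch satisfies $\bar\Gamma\le\Gamma+\Gamma'\mathbf 1_{x\in Z}$. It has at most $n+2^{K_1}$ cells. Put
$$\mathcal H=\{g+r\bar\psi\alpha:\ g\in\mathcal G,\ \alpha:X\to\Sigma\text{ constant on cells}\}.$$
Then $\log|\mathcal H|\le C(k,\epsilon,\gamma)m$.

**Selection.** Draw $\lceil M^6\log(2|\mathcal H|)\rceil$ independent pairs, and let $\hat f\in\mathcal H$ minimize the empirical version of $F$.

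The total sample size is at most $C(k,\epsilon,\gamma)m$. On $\mathcal H$ the integrand of $F$ is $O(M^2)$, so Hoeffding's inequality gives
$$\mathbb EF(\hat f)\le\mathbb E\min_{\mathcal H}F+O(1/M).$$
Two estimates remain.

**(i) Near pairs contribute little: $\mathbb ER(\hat f)\le\mathbb EF(\hat f)+O(1/M)$.**

By (4), every $u\in\mathcal H$ satisfies $R(u)-F(u)\le\iint_{\rm near}\rho_u^2\lesssim M^2\iint_{\rm near}(1+\bar\Gamma^2)$. Where $D>\lambda$, we have $\bar\Gamma\le2/\lambda$. Given $S$, the set $Z$ is independent of the cuts, so
$$\mathbb E\iint_{D\le\lambda}\Gamma'^2\mathbf 1_{x\in Z}\le K_2m\sup_{0\le\mu\le1}\mu(1-\mu)^n\le K_2m/n .$$
Using (3), and Cauchy–Schwarz with Lemma A for the term $\Gamma^2$, we obtain
$$\mathbb E\iint_{\rm near}(1+\bar\Gamma^2)\lesssim\frac1{n_0\lambda^2}+\frac1{\sqrt{n_0}\,(\eta\lambda)^2}+\frac{K_2m}n\lesssim M^{-3}.$$

**(ii) The class contains a good map: $\mathbb E\min_{\mathcal H}F\le R_k^*+O(\epsilon)$.**

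We first approximate $f$ using an unrestricted labelling. The probability that $\operatorname{Lip}(f|_S)>M$ is at most $n_0^2L/M^p=L/M^3$. The same bound holds for the expected measure of the points $x$ with $\rho_f(x,s)>M$ for some $s\in S$. Call these outcomes and points exceptional.

For any other outcome, choose $g\in\mathcal G$ such that $(f-g)|_S$ is $1/M$-Lipschitz, and let $e$ be a $\sqrt k/M$-Lipschitz extension of this restriction. Then $f-e=g$ on $S$. At every nonexceptional point, comparison with the nearest point of $S$ gives $|f-e-g|\le3\sqrt kMr$. There we choose $\alpha(x)\in\Sigma$ with $|f-e-g-r\alpha|\le r/M$. In the exceptional cases we choose $g$ or $\alpha$ arbitrarily, at an expected cost of $O(L/M)$. Since $F(f)\le R(f)+\iint_{\rm near}1$, we get
$$\mathbb EF(g+r\alpha)\le R_k^*+O(\epsilon).$$
The pair $(g,\alpha)$ depends on the sample only through $S$.

Next we make the labelling constant on cells, by a weak regularity argument in the spirit of Frieze and Kannan (1999). Draw independent representatives $x^*$ from $P$ conditioned on the cells, and put $\alpha^*(x)=\alpha(x^*)$. Let $q_a$ be the indicator of $\{\alpha=a\}$, and let $\bar q_a$ be its average on each cell.

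If $x$ and $y$ lie in different cells, the integrand of (16) for $\alpha^*$ has expectation $\sum_{a,b}A^g_{ab}(x,y)\bar q_a(x)\bar q_b(y)$. Within one cell, this formula is wrong by at most $O(M^2)$ times the probability that two independent representatives differ. The total error is therefore $O(M^2)$ times the mass of the pairs of distinct points that share a cell. Such a pair is either near or separated by no cut. By (3) and Lemma D, the expected error is $O(1/M)$.

Replacing $\bar q_a(x)\bar q_b(y)$ by $q_a(x)q_b(y)$ changes the integral by at most $2\sum_{a,b}\|T_{ab}\|_{L^2(P)}$, where
$$T_{ab}(y)=\int A^g_{ab}(x,y)\,(q_a-\bar q_a)(x)\,dP(x).$$
We may assume that the thresholds meet every interval of length $\lambda$, since the opposite event costs $O(M^2\eta)$. Then each $A^g_{ab}(\cdot,y_j)$ varies by $O(M^2\lambda)$ on every cell. Inside $Z$ this is due to the cuts, and outside $Z$ it follows from (15). As $q_a-\bar q_a$ has mean zero on every cell, $|T_{ab}(y_j)|\lesssim M^2\lambda$. Writing $A=A^g_{ab}$, we also have
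$$\|T_{ab}\|_2^2-\frac1J\sum_jT_{ab}(y_j)^2\le\int_{X\times X}\Big|\int A(x,y)A(x',y)\,dP(y)-\frac1J\sum_jA(x,y_j)A(x',y_j)\Big|\,dP(x)\,dP(x').$$
The right side does not involve the partition, and its expectation is $O(M^4/\sqrt J)=O(M^4\lambda^2)$. The replacement thus costs $O(|\Sigma|^2M^2\lambda)=O(1/M)$ in expectation.

Finally, inserting the factor $\bar\psi$ costs $O(M^2\eta)$ in expectation. Since $g+r\bar\psi\alpha^*\in\mathcal H$, this proves (ii).

**Removing the dependence on $k$.** We use random projection, as in Bartal, Fandina, and Neiman (2019). A normalized Gaussian projection to $\mathbb R^{k'}$ preserves expected squared lengths and multiplies expected lengths by at least $1-1/k'$. Applying it to optimally scaled maps, which have $\iint\rho_f\le1$, gives $R_{k'}^*\le R_k^*+2/k'$. It is therefore enough to learn in dimension $\min\{k,\lceil4/\epsilon\rceil\}$ with accuracy $\epsilon/2$. $\square$

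### B.4 Theorem 1

Run the learner of Section B.3 with $\epsilon=1/j$, with no cuts, and with an arbitrary number $n$ of points in Lemma A. Call its output $\hat f_{j,n}$. No splitter is needed.

Now $\bar\Gamma=\Gamma$, so (i) still holds. In (ii), the bounds on oscillations and on pairs that share a cell can fail only on the undivided cell $Z$. This adds an error of $O(|\Sigma|^2M^2\,\mathbb EP(Z))$, which tends to zero as $n\to\infty$ by Lemma A and dominated convergence. Hence, for every $P$,
$$\limsup_{n\to\infty}\mathbb ER(\hat f_{j,n})\le R_k^*+O(1/j).$$

By (4) and Lemma A, $\mathbb E\iint(\rho_{\hat f_{j,n}}-1)^4\le C_j$, where $C_j$ does not depend on $n$ or $P$. Choose $j(n)\to\infty$ so slowly that $e_n=\sum_{j\le j(n)}\sqrt{C_j/n}\to0$. Among the maps $\hat f_{j,n}$ with $j\le j(n)$, select one of least empirical risk on $n$ fresh pairs. Its expected risk is at most $\min_{j\le j(n)}\mathbb ER(\hat f_{j,n})+2e_n$, which tends to $R_k^*$.

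For each $n$ this procedure uses a bounded number of points, so we can let $n$ grow slowly with the available sample size. The statement about $\Phi_\sigma$ follows from (1) and Markov's inequality. $\square$

### B.5 Theorem 3(b) and (c)

Run the given learner on $n$ points from $Q$, and let $\xi$ be the random feature of $\hat f/\varrho$.

**(S1):** Fix $u\ne v$ and consider $P=(1-\frac1{2n})Q+\frac1{4n}(\delta_u+\delta_v)$. With probability at least $1/2$, all points of a sample from $P$ come from the component $Q$. Under $P$, every map has risk at least $(\rho_f(u,v)-1)^2/(8n^2)$. Since the expected risk is at most $1$, the learner run on $Q$ satisfies $\mathbb E(\rho_{\hat f}(u,v)-1)^2\le16n^2$. Hence $\mathbb E\rho_{\hat f}(u,v)^2\le25n^2$, and (5) gives (S1) with $m=4n^2$.

**(S2):** Take $P=Q$. The event that $x\ne y$ and $\rho_{\hat f}(x,y)<\beta/4$ has probability at most $(1-\beta)/(1-\beta/4)^2\le1-\beta/2$. The event $d(x,y)<\varrho$ has probability at most $\gamma\le\beta/4$. Thus $|\Delta\hat f|\ge\beta\varrho/4$ with probability at least $\beta/4$. By (5), $\mathbb E|\Delta\xi|\ge\beta^3/1024$.

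This proves (b). For (c), take $\epsilon_0=c_0/2$ and $\gamma_0=\epsilon_0^3/1024$, and combine Lemma B with (a) and (b). $\square$

## C Proofs of Theorems 2 and 4

### C.1 Hidden edges

Both lower bounds use the Poincaré inequalities behind the classical nonembeddability results of Enflo (1969) and of Linial, London, and Rabinovich (1995). Consider a finite regular graph whose vertices are points of $X$ and whose edges have length at most $1$. Let $x,y$ be independent uniform vertices, and let $(u,v)$ be a uniform oriented edge. Assume that
$$\mathbb E|f(x)-f(y)|^2\le\kappa\,\mathbb E|f(u)-f(v)|^2 \tag{17}$$
for all real functions, and hence for all maps into Hilbert space.

Draw $J$ independent edges, and let $P$ be uniform on their $2J$ endpoints, counted with multiplicity. No atom has mass above $1/2$, so $\pi\ge1/2$. A sample of size $n$ uses at most $n$ of the edges. Condition on the sampled indices, on the edges used, and on the randomness of the learner. Then the output $f$ is fixed, while at least $J-n$ **hidden edges** remain independent and uniform.

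**Lemma E.** *Let $c_1=c_0/20$. If (17) holds and $\Pr(d(x,y)<\ell)\le c_1$, then $n_X(k,\epsilon_0)\gtrsim\ell^2/\kappa$ for all $k$.*

*Proof.* Take $J=\lceil n/c_1\rceil$, and let $E=\mathbb E|f(u)-f(v)|^2$. Since $(\rho-1)^2\ge\rho^2/2-1$, the hidden edges themselves contribute at least $(E/2-1)/(4J)$ to the conditional expected risk. If $E\ge10J$, this is at least $1$.

Otherwise, consider the pairs of endpoints of two different hidden edges. They have total weight at least $1-3c_1$. By (17) and $(\rho-1)^2\ge1-2\rho$, each has expected loss at least $1-c_1-2\sqrt{10J\kappa}/\ell$. If $n$ is at most a small constant times $\ell^2/\kappa$, the expected risk is then at least $1-5c_1$.

Thus some $P$ has $\mathbb ER(\hat f)\ge1-c_0/4$. By Lemma B, this exceeds $R_k^*+\epsilon_0$. $\square$

### C.2 Theorem 2

For an expander, (17) holds with $\kappa=O(1)$. With $\ell=\frac12\log_2N$, we have $\Pr(d(x,y)<\ell)\lesssim N^{-1/2}$. Fix a small $\delta>0$, take $J=\lceil n/\delta^2\rceil$, and condition as in Section C.1. If $c$ is small in terms of $\delta$, then $1\le n\le c\log^2N$ implies $J\le\delta^2\ell^2$ and $N^{-1/2}\le\delta$.

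For $s>0$, put $q_s=1-\exp(-|\Delta f|^2/s^2)$, and let $q_0=\mathbf 1_{\Delta f\ne0}$. Applying (17) to random features and using (5) gives $\mathbb Eq_s(x,y)\le\kappa\,\mathbb Eq_s(u,v)$. By taking limits, this holds for $s=0$ as well. If $\mathbb Eq_0(u,v)\le\delta$, choose $s=0$. Otherwise choose $s>0$ with $\mathbb Eq_s(u,v)=\delta$. In both cases $\Pr(|f(x)-f(y)|>s)\lesssim\delta$.

By Markov's inequality, with probability at least $3/4$ the pairs with $|\Delta f|>s$ or $d<\ell$ have $P\times P$-mass $O(\delta)$. If $s>0$, Chebyshev's inequality shows that with probability at least $3/4$ the sum of $q_s$ over the hidden edges is at least $\delta J/4$. Since $|\Delta f|^2\ge s^2q_s$, this implies $\iint\rho_f^2\ge s^2\delta/(8J)$, which also holds if $s=0$. With probability at least $1/2$, therefore,
$$\iint\rho_f\le\frac s\ell+O(\sqrt\delta)\Big(\iint\rho_f^2\Big)^{1/2}\lesssim\sqrt\delta\,\Big(\iint\rho_f^2\Big)^{1/2}.$$
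On this event, either $\Phi_\sigma(f)=\infty$ or $1+\Phi_\sigma(f)=\pi\iint\rho_f^2\big/\big(\iint\rho_f\big)^2\gtrsim1/\delta$. Choose $\delta$ small in terms of $B$. Averaging over the edges yields a fixed $P$ with the required property. $\square$

### C.3 Theorem 4

**Lower bounds.** For bounded values of an entry in the table, the bound $n\ge1$ suffices.

The cube $\{0,1\}^N\subset\ell_p^N$ satisfies (17) with $\kappa=N/2$, and for large $N$ we may take $\ell=(N/4)^{1/p}$. Lemma E gives $\Omega(N^{2/p-1})$. This covers $p\le2$ and, with $p=1$, the row for normed spaces. It also shows that $\ell_p$ is not learnable for $p<2$.

An expander on $N'$ vertices gives $\Omega(\log^2N')$. It has doubling constant at most $N'$, which covers the last two rows. It embeds isometrically into $\ell_\infty^{N'}$, and hence into $\ell_p^{N'}$ with distortion at most $e$ when $N'\le e^p$. Taking $N'$ of order $\min\{N,e^p\}$ covers $p\ge2$.

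**Upper bounds.** By Theorem 3(a), it suffices to construct splitters for some absolute $\gamma$. Suppose that $m_0$ sample points yield a $K$-Lipschitz map $\varphi$ into Hilbert space. Suppose also that $\Pr(|\Delta\varphi|\ge c\varrho)\ge c$ for every $Q$ as in (S2), where $c$ is absolute. By (5), the random feature of $\varphi/\varrho$ is then a splitter with $m=O(1+m_0+K^2)$, provided $\gamma$ is a small absolute constant.

*Hilbert space, $\ell_p^N$ with $p\le2$, and normed spaces.* Use a noncontracting linear map. Its Lipschitz constant can be taken to be $1$, $N^{1/p-1/2}$ and, by John's theorem, $\sqrt N$, respectively.

*Doubling and finite spaces.* We use padded decompositions (Gupta, Krauthgamer, and Lee, 2003; Lee and Naor, 2005). For every $\varrho$, a space with doubling constant $\Lambda$ has a random partition into sets of diameter less than $\varrho$ with the following property: for each $x$, with probability at least $1/2$, the cell of $x$ contains the ball around $x$ of radius $a=c\varrho/\log\Lambda$. Give the cells independent fair bits. Let $\xi(x)$ be the bit of the cell $C$ of $x$, multiplied by $\min\{1,d(x,X\setminus C)/a\}$. This function is $2/a$-Lipschitz, and $\mathbb E|\Delta\xi|\ge1/8$ whenever $d(x,y)\ge\varrho$. Thus $m=O(\log^2\Lambda)$. A space with $N$ points has $\Lambda\le N$.

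*The spaces $\ell_p$ with $2\le p<\infty$.* Kush, Nikolov, and Tang (2021) embed a known point set by centering the map
$$\mathcal M(v)_j=\|v\|_p^{1-p/2}\operatorname{sign}(v_j)|v_j|^{p/2}$$
at its coordinatewise median. We show that the median of $O(p)$ sample points suffices. We have $\|\mathcal M(v)\|_2=\|v\|_p$. Differentiation and Hölder's inequality show that $\mathcal M$ is $(p-1)$-Lipschitz.

Let $b$ be the coordinatewise median of the sample $z_1,\dots,z_{m_0}$, with $m_0$ odd, and put $\varphi(x)=\mathcal M(x-b)$. In each coordinate, at least half of the sample is at least as far from $x$ as $b$ is. Hence
$$|x_j-b_j|^p\le\frac2{m_0}\sum_i|x_j-z_{ij}|^p . \tag{18}$$
In particular $b\in\ell_p$. Let $Q$ be as in (S2), with $\gamma\le1/16$. By (18), $\|x-b\|_p\le200\varrho$ almost surely.

Call coordinate $j$ good if both $Q\{y:y_j\le b_j\}$ and $Q\{y:y_j\ge b_j\}$ are at least $1/4$. By Hoeffding's inequality, a coordinate is bad with probability $O(e^{-m_0/10})$, even after conditioning on one sample point. For a fresh $x\sim Q$, inequality (18) gives
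$$\mathbb E\sum_{j\text{ bad}}|x_j-b_j|^p\lesssim e^{-m_0/10}(100\varrho)^p .$$
For a suitable $m_0=O(p)$, the left side is at most $(\varrho/2)^p/8$. Also $Q\{\|x-b\|_p<\varrho/2\}\le\sqrt\gamma\le1/4$. With probability at least $1/2$, therefore, $\|x-b\|_p\ge\varrho/2$ and the good coordinates carry at least half of $\|x-b\|_p^p$. In that case $\sum_{j\text{ good}}\varphi_j(x)^2\ge\varrho^2/8$.

For a good $j$, an independent $y\sim Q$ satisfies $\varphi_j(x)\varphi_j(y)\le0$ with probability at least $1/4$. Hence $\mathbb E|\Delta\varphi|^2\ge\varrho^2/64$. Since $|\Delta\varphi|\le400\varrho$, we obtain $\Pr(|\Delta\varphi|\ge c\varrho)\ge c$ for an absolute $c$. This gives $m=O(p^2)$.

Finally, let $q=\max\{2,\ln N\}$ and $q<p\le\infty$. On $\mathbb R^N$ we have $\|\cdot\|_p\le\|\cdot\|_q\le e\|\cdot\|_p$. The same argument in $\ell_q^N$, with $100e$ in place of $100$, gives $m=O(\log^2N)$. $\square$
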